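# A SHORT PROOF OF THE IMPLICIT BIAS OF FACTORWISE SPECTRAL OPTIMIZATION IN SELF-ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The factorwise polar flow models an attention head whose key and query matrices receive separate Muon updates. Recent work proves that its normalized product converges locally to the width-$h$ max-margin solution, and that its gradient weights converge when the dual problem is nondegenerate. That proof uses semialgebraic geometry for the product and a two-timescale stability analysis for the weights. We derive both conclusions from two scalar differential inequalities. The argument is self-contained and never differentiates the polar map or linearizes the flow. It also gives a polynomial rate for the product without strict complementarity or dual nondegeneracy.

## 1 INTRODUCTION

Muon (Jordan et al., 2024) orthogonalizes the update of each weight matrix. When it treats the keys $K$ and queries $Q$ of a head separately, the product $W=KQ^\top$ follows no closed equation, and the associated margin problem is nonconvex. Anonymous (2026), cited below as FSO, identifies the limit of this product in a continuous-time model. The main result, FSO Theorems 6.2 and 6.3, is local convergence of the product and the gradient weights for exact softmax attention.

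There are two obstacles. First, the gradient can be far from the optimal dual matrix even when the factors are nearly optimal. FSO handles this by proving that there are finitely many stationary margin values. Second, the weights move much faster than the factors. FSO handles this with a quotient by rotations, two implicit-function constructions, a spectral analysis of the reduced linearization, and two matrix Lyapunov equations. We show that none of these steps is needed.

**Contributions.** We first prove a rate for the product that requires no information about the limit of the weights. The weights can then be treated on their own.

- **Product.** Near the target, the dissipation controls the margin shortfall through an inequality valid for every weight vector. It follows from the trapezoid rule and one projection onto a polyhedron. This proves FSO Theorem 6.2 and adds a rate (Theorem 5.3).
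- **Weights.** The relative entropy between the optimal and current weights decreases whenever it exceeds a level set by the product error. This proves FSO Theorem 6.3 (Theorem 5.4).
- **General Gibbs weights.** Two lemmas needed for these results also give the global margin theorem, FSO Theorem 5.2, with better constants (Theorem 4.3).

We use no result of FSO without proving it.

## 2 RELATED WORK

**Margins under spectral updates.** Fan et al. (2025) obtain optimal spectral margins for linear classifiers. For homogeneous networks, Tsilivis et al. (2026) and Gronich & Vardi (2026) obtain KKT conditions. FSO contains the only earlier proof we know of the theorems studied here. We take from it the model, the dissipation, the form of the coercivity and distance bounds, the common Procrustes alignment, and the corrected soft minimum. Smoothed margins also appear in Lyu & Li (2020).

**Quadratic growth and error bounds.** Anitescu (2000) shows that quadratic growth and a constraint qualification give isolated stationary points and linear convergence of a sequential quadratic programming method. Drusvyatskiy & Ioffe (2015) prove a related subregularity theorem for semialgebraic functions. Lemma 5.2(ii) is motivated by this principle and is proved directly. Its use of Hoffman's (1952) bound to reach the linearized feasible set is a standard device in second-order optimization theory (Bonnans & Shapiro, 2000).

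**Dual dynamics.** Ji & Telgarsky (2021) analyze normalized gradient weights as mirror-descent iterates, with relative entropy as the potential. Braun et al. (2026) use this potential and local dual growth for spectral descent on linear classifiers. We apply the same idea to two factors, where it acquires a forcing term. FSO also uses relative entropy, but multiplies it by a vanishing scale, so its energy does not bound the weight error.

## 3 PROBLEM SETTING

**Notation.** An unmarked norm is Frobenius or Euclidean, and a *contraction* has operator norm at most one. Write $|X|=(X^\top X)^{1/2}$ and $\operatorname{sym}X=(X+X^\top)/2$. Fix $1\le h\le d$. For $Z\in\mathbb R^{d\times d}$, let $\|Z\|_{(h)}=\sum_{i\le h}\sigma_i(Z)$ and $\sigma_{d+1}(Z)=0$. Von Neumann's trace inequality gives

$$\langle Z,W\rangle\le\|Z\|_{(h)}\qquad\text{for }W\in\mathcal C_h=\{W:\|W\|_{\rm op}\le1,\ \|W\|_*\le h\}.\tag{3.1}$$

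The probability simplex is $\mathcal P_M$. We use Pinsker's inequality in the form $\|p-q\|_1^2\le2D_{\rm KL}(q\|p)$.

**Model.** Query $r$ of sequence $i$ sees the keys $k\in\mathcal M_{ir}$. Embeddings $x_{ik}\in\mathbb R^d$, utilities $g_{irk}\in\mathbb R$, and $\beta>0$ are fixed. For $\widetilde W=\widetilde K\widetilde Q^\top$ with $\widetilde K,\widetilde Q\in\mathbb R^{d\times h}$, the attention probabilities, outputs, and loss are

$$\alpha_{irk}\propto\exp(\beta x_{ik}^\top\widetilde Wx_{ir}),\qquad u_{ir}=\sum_k\alpha_{irk}g_{irk},\qquad L=\sum_i\ell_i(\mathbf u_i),$$

where $\mathbf u_i=(u_{ir})_r$. We assume only that each $\ell_i$ is $C^2$.

**Targets and margins.** Each query has a target key $k^\star_{ir}$. Index the triples $(i,r,k)$ with $k\in\mathcal M_{ir}\setminus\{k^\star_{ir}\}$ by $j\in[M]$, and set

$$\Delta_j=(x_{ik^\star_{ir}}-x_{ik})x_{ir}^\top,\qquad m_j(W)=\langle W,\Delta_j\rangle,\qquad\Delta(p)=\sum_jp_j\Delta_j.$$

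The optimal margin, the shortfall, and the dual objective are

$$\gamma=\max_{W\in\mathcal C_h}\min_jm_j(W),\qquad e_m=\gamma-\min_jm_j(W),\qquad\Psi(p)=\|\Delta(p)\|_{(h)}.$$

By (3.1), $\Psi\ge\gamma$ on $\mathcal P_M$.

**Gradient weights.** Put $y_j=\exp(-\beta m_j(\widetilde W))$. With sums over competitors,

$$\alpha_{ir,k^\star_{ir}}=\Big(1+\sum_ky_{irk}\Big)^{-1},\qquad u_{ir}=\alpha_{ir,k^\star_{ir}}\Big(g_{ir,k^\star_{ir}}+\sum_ky_{irk}g_{irk}\Big).\tag{3.2}$$

Differentiating through $y$ gives

$$-\nabla L=\sum_j\rho_jy_j\Delta_j,\qquad\rho_{irk}=\beta\,[-\partial_r\ell_i(\mathbf u_i)]\,\alpha_{ir,k^\star_{ir}}(u_{ir}-g_{irk}).\tag{3.3}$$

Each prefactor $\rho_j$ is a $C^1$ function of $y\ge0$. When all prefactors are positive, the *gradient weights* $p\in\mathcal P_M$ are defined by $p_j\propto\rho_jy_j$.

**Factor pairs and dissipation.** Identify $(K,Q)$ with the block matrix $F=\operatorname{diag}(K,Q)\in\mathbb R^{2d\times2h}$. Let $\mathbb E$ be the space of these matrices and $\mathcal B$ its set of contractions. For $F\in\mathcal B$, the product $W=KQ^\top$ lies in $\mathcal C_h$, so $e_m\ge0$. The dissipation and residual are the nonnegative quantities

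$$\mathcal D_Z(F)=\|ZQ\|_*+\|Z^\top K\|_*-2\langle Z,W\rangle,\qquad r_Z(F)=\|Z\|_{(h)}-\langle Z,W\rangle.$$

Both are positively homogeneous in $Z$. Define the quadratic forms $\phi_j(F)=m_j(KQ^\top)$ and $\phi_p=\sum_jp_j\phi_j$ on $\mathbb E$. Then $\nabla\phi_p(F)=\operatorname{diag}(\Delta(p)Q,\Delta(p)^\top K)$. We abbreviate

$$\mathcal D_p=\mathcal D_{\Delta(p)}=\|\nabla\phi_p\|_*-2\phi_p,\qquad\delta_p=\gamma-\phi_p\le e_m.$$

**Normalized dynamics.** Let $\partial\|\cdot\|_*(X)$ be the set of contractions $S$ with $\langle S,X\rangle=\|X\|_*$. In optimizer time $s$, each raw factor moves with a velocity in this set, taken at its negative gradient. Choose $\tau_0>0$ bounding the initial operator norms. Divide the factors by $\tau=s+\tau_0$, and put $t=\log(\tau/\tau_0)$ and $\varepsilon=1/(\beta\tau^2)$. Then $\beta\widetilde W=W/\varepsilon$, and

$$\begin{gathered}K'=S_K-K,\qquad Q'=S_Q-Q,\qquad\varepsilon'=-2\varepsilon,\\ S_K\in\partial\|\cdot\|_*(ZQ),\qquad S_Q\in\partial\|\cdot\|_*(Z^\top K),\end{gathered}\tag{3.4}$$

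where $Z=-\nabla L/\|\nabla L\|_{(h)}$.

A *trajectory* is a maximal absolutely continuous solution with $F(t_0)\in\mathcal B$. Every choice of $S_K,S_Q$ is allowed, and differential relations hold almost everywhere. Integrating $(e^tK)'=e^tS_K$ and $(e^tQ)'=e^tS_Q$ shows that $F$ stays in $\mathcal B$ and is Lipschitz. A bounded differential inclusion with closed graph and nonempty convex values has local solutions (Aubin & Cellina, 1984, Chapter 2). Hence a trajectory can end only where $Z$ is undefined.

## 4 MARGIN CONVERGENCE UNDER GIBBS WEIGHTS

This section applies to any matrices $\Delta_j$ with $\gamma>0$. Define the separation

$$\eta_Z(F)=\min\{\sigma_h(ZQ),\sigma_h(Z^\top K)\}-\sigma_{h+1}(Z).$$

**Lemma 4.1** (Coercivity). *If $F\in\mathcal B$, $\|Z\|_{(h)}=1$, and $\eta=\eta_Z(F)>0$, then $\mathcal D_Z(F)\ge\eta^2r_Z(F)$.*

FSO obtains $\frac23\eta^2$. The constant one is optimal, as $d=h=1$, $Z=1$, and $K=Q\uparrow1$ show.

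**Regular Gibbs weights.** We say that (3.4) has *regular Gibbs weights* if $Z=\Delta(p)/\Psi(p)$, where

$$p_j=\pi_j\exp\big(-m_j(W)/\varepsilon-\Theta\big),\qquad\Theta=\log\sum_j\pi_je^{-m_j(W)/\varepsilon},\tag{4.1}$$

and $\pi(t)\in\mathcal P_M$ is locally absolutely continuous with $\pi_j\ge e^{-C_\pi}$ and $|(\log\pi_j)'|\le B_\pi$.

**Lemma 4.2** (Corrected soft minimum). *On any interval with regular Gibbs weights, $\mathcal V=\gamma+\varepsilon(\Theta+C_\pi+B_\pi)$ satisfies*

$$e_m+B_\pi\varepsilon\le\mathcal V\le e_m+(C_\pi+B_\pi)\varepsilon,\qquad\mathcal V'\le-\mathcal D_p-(\mathcal V-\delta_p).\tag{4.2}$$

Both $\mathcal D_p$ and $\mathcal V-\delta_p$ are nonnegative. Decay of $\mathcal V$ therefore reduces to comparing $\mathcal D_p$ with $\delta_p$.

For $x>0$, let $\kappa(x)$ be the largest number in $[0,1]$ such that $\mathcal D_Z(F)\ge\kappa(x)r_Z(F)$ whenever $F\in\mathcal B$, $\|Z\|_{(h)}=1$, and $\eta_Z(F)\ge x$. Put $\kappa(x)=0$ for $x\le0$. This function is nondecreasing, hence measurable. Along a trajectory, set $\eta(t)=\eta_{Z(t)}(F(t))$ and $\Xi(t)=\int_{t_0}^t\kappa(\eta(u))\,du$.

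**Theorem 4.3** (Margin convergence). *Consider a trajectory with regular Gibbs weights, and let $C_0=e_m(t_0)+(C_\pi+B_\pi)\varepsilon(t_0)$.*

(a) *For all $t\ge t_0$, $\;0\le e_m(t)\le C_0e^{-\Xi(t)}\le C_0\exp\big(-\int_{t_0}^t\eta_+(u)^2\,du\big)$.*

(b) *If $\Xi(t)\to\infty$, every accumulation point of $W(t)$ is a contraction of rank at most $h$ with minimum margin $\gamma$. The convex and rank-constrained margin problems thus have the same value, and these points solve both.*

(c) *If also the maximizer in $\mathcal C_h$ is unique, then $W$ and $\widetilde W/\|\widetilde W\|_{\rm op}$ converge to it.*

**Proof sketch.** Weak duality gives $\mathcal D_p\ge\kappa(\eta)\delta_p$, so $\mathcal V'\le-\kappa(\eta)\mathcal V$ (Appendix B).

## 5 SOFTMAX ATTENTION: RATES FOR THE PRODUCT AND THE WEIGHTS

We return to the attention loss, under the conditions of FSO Assumption 6.1.

**Assumption 5.1** (Target conditions). Let $p^\star\in\mathcal P_M$ have support $\mathcal S$, and let $\mathcal P_{\mathcal S}$ be the corresponding face of the simplex. Put $\Delta^\star=\Delta(p^\star)$ and $W^\star=UV^\top$, where $U,V$ contain the leading $h$ left and right singular vectors of $\Delta^\star$.

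- **(MM)** The gap $\mu=\sigma_h(\Delta^\star)-\sigma_{h+1}(\Delta^\star)$ is positive, and $m_j(W^\star)\ge\|\Delta^\star\|_{(h)}$ for all $j$, with equality on $\mathcal S$.
- **(TC)** Every competitor has $g_{irk}<g_{ir,k^\star_{ir}}$, and every query has $\partial_r\ell_i(\mathbf u_i^\star)<0$, where $\mathbf u_i^\star=(g_{ir,k^\star_{ir}})_r$.
- **(SC)** The margin inequalities in (MM) are strict outside $\mathcal S$.
- **(ND)** The restriction of $\Psi$ to $\mathcal P_{\mathcal S}$ has positive definite Hessian at $p^\star$.

Condition (MM) and weak duality give $\gamma=\Psi(p^\star)>0$. Write

$$F^\star=\operatorname{diag}(U,V),\qquad\mathcal O^\star=\{\operatorname{diag}(UO,VO):O\in O(h)\},\qquad r_\star=\gamma-\langle W,\Delta^\star\rangle.$$

Thus $0\le r_\star\le e_m$ on $\mathcal B$. For the weights, define

$$H(p)=D_{\rm KL}(p^\star\|p),\qquad\Phi(p)=\|\nabla\phi_p(F^\star)\|_*-2\gamma.$$

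Positive constants $c,C$ may change between lines. They depend only on the data and $p^\star$.

**Lemma 5.2** (Geometry at the target). *Assume* (MM), *and let $F\in\mathcal B$.*

(i) Distance. *There is $\bar F\in\mathcal O^\star$ such that $X=F-\bar F$ satisfies*

$$\|X\|^2\le4r_\star/\mu,\qquad\|\operatorname{sym}(\bar F^\top X)\|\le2r_\star/\mu.$$

*Moreover, $\|W-W^\star\|^2\le2r_\star/\mu$.*

(ii) Error bound. *There are constants $\bar e,\bar c\in(0,1]$ such that, if $e_m\le\bar e$, then*

$$\mathcal D_p(F)\ge\bar c\,\big(\delta_p(F)-e_m/2\big)\qquad\text{for every }p\in\mathcal P_M.$$

(iii) Dual growth. *Under* (SC) *and* (ND), *$\Phi(p)\ge c\min\{H(p),1\}$ for every $p\in\mathcal P_M$.*

Part (ii) requires neither a spectral gap nor a rank condition on $\Delta(p)$.

**Theorem 5.3** (Product convergence with a rate). *Assume* (MM) *and* (TC). *There are $r_0,\varepsilon_*,c,C>0$ with the following property. Every trajectory with $0<\varepsilon(t_0)\le\varepsilon_*$ and $r_\star(t_0)\le\gamma r_0$ exists for all $t\ge t_0$ and satisfies:*

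(a) *$\rho_j(t)>0$ and $m_j(W(t))\ge\gamma/2$ for every $j$.*

(b) *$\operatorname{dist}(F(t),\mathcal O^\star)+\|W(t)-W^\star\|\le Ce^{-c(t-t_0)}$, and $\widetilde W/\|\widetilde W\|_{\rm op}\to W^\star$.*

(c) *$1-\alpha_{ir,k^\star_{ir}}(t)\le(|\mathcal M_{ir}|-1)e^{-\gamma/(2\varepsilon(t))}$ for every query.*

**Proof sketch.** Lemmas 4.2 and 5.2(ii) give $\mathcal V'\le-\bar c\,\mathcal V/2$ near the target. This keeps the trajectory there and gives the rate (Appendix C).

**Theorem 5.4** (Joint convergence). *If* (SC) *and* (ND) *also hold, there are $c,C>0$ such that every trajectory in Theorem 5.3 satisfies*

$$\operatorname{dist}(F(t),\mathcal O^\star)+\|W(t)-W^\star\|+\|p(t)-p^\star\|_1\le Ce^{-c(t-t_0)}\qquad(t\ge t_0).$$

These rates are polynomial in optimizer time. Theorem 5.3 contains FSO Theorem 6.2, with $c_0=\gamma/2$. FSO Theorem 6.3 assumes that initially $\varepsilon\le\varepsilon_0$ and $r_\star+\varepsilon H(p)\le\mathcal E_0$. Since $H\ge0$, all its conclusions follow by taking $\varepsilon_0=\varepsilon_*$, $\mathcal E_0=\gamma r_0$, and entry time $t_1=t_0$. Its restriction $|\mathcal S|\ge2$ is not needed.

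**Proof sketch.** The Gibbs formula and Lemma 5.2(iii) give $\varepsilon H'\le C\sqrt{\mathcal V}-c\min\{H,1\}$. Within one unit of time, $\min\{H,1\}$ falls to the size of the forcing term, which decays exponentially (Appendix D).

## 6 SCOPE AND LIMITATIONS

As in FSO, the attention results are local and concern the momentum-free continuous flow. We have not optimized the exponents, and the basin depends on a Hoffman constant of the data. The fixed-gradient result, FSO Theorem 4.1, is neither used nor reproved.

# Supplementary Material

Appendix A proves the matrix inequalities, and Appendices B–D apply them along trajectories. Appendix E recalls Hoffman's bound with its proof.

## A MATRIX INEQUALITIES

### A.1 Proof of Lemma 4.1

Take a full SVD $Z=\sum_i\sigma_iu_iv_i^\top$. Put $a_Q=\sum_i\sigma_i\|Q^\top v_i\|^2=\operatorname{tr}(Q^\top|Z|Q)$ and $a_K=\sum_i\sigma_i\|K^\top u_i\|^2$. Then

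$$2\langle Z,W\rangle=2\sum_i\sigma_i\langle K^\top u_i,Q^\top v_i\rangle\le a_K+a_Q.$$

This lets us treat each factor separately. We claim that

$$2(\|ZQ\|_*-a_Q)\ge\eta^2(1-a_Q).\tag{A.1}$$

Both sides are invariant under right rotations of $Q$, so assume that $ZQ$ has orthogonal columns. For a column $q$ of $Q$, the number $b=\|Zq\|$ is then a singular value of $ZQ$. Hence $\sigma_{h+1}+\eta\le b\le1$, and

$$2b\,(b-q^\top|Z|q)=\big\||Z|q-bq\big\|^2+b^2(1-\|q\|^2)\ge\eta^2\Big(1-\sum_{i\le h}\langle q,v_i\rangle^2\Big).$$

The inequality keeps only the components $i>h$ of $|Z|q-bq$. Its right side is nonnegative, so we may drop the factor $b\le1$ on the left. Summing over columns gives

$$2(\|ZQ\|_*-a_Q)\ge\eta^2\sum_{i\le h}(1-\|Q^\top v_i\|^2)\ge\eta^2\sum_{i\le h}\sigma_i(1-\|Q^\top v_i\|^2)\ge\eta^2(1-a_Q).$$

Averaging (A.1) with its counterpart for $K$ yields

$$\|ZQ\|_*+\|Z^\top K\|_*\ge\eta^2+(1-\eta^2/2)(a_K+a_Q)\ge\eta^2+(2-\eta^2)\langle Z,W\rangle.$$

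Subtract $2\langle Z,W\rangle$. □

### A.2 Proof of Lemma 5.2

**Part (i).** The leading $h$ singular values of $\Delta^\star-\mu W^\star$ are $\sigma_i(\Delta^\star)-\mu$. So (3.1) gives $\langle W,\Delta^\star-\mu W^\star\rangle\le\gamma-\mu h$, that is,

$$h-\langle W,W^\star\rangle\le r_\star/\mu.$$

Since $\|W\|^2\le h=\|W^\star\|^2$, the product bound follows.

The matrix $R=(U^\top K+V^\top Q)/2$ is a contraction. Choose $O\in O(h)$ with $\langle R,O\rangle=\|R\|_*$, and set $\bar F=\operatorname{diag}(UO,VO)$. Then

$$\langle F,\bar F\rangle=2\|R\|_*\ge2\|R\|^2\ge2\langle U^\top K,V^\top Q\rangle=2\langle W,W^\star\rangle.$$

Thus $a=2h-\langle F,\bar F\rangle\le2r_\star/\mu$, and $\|F\|^2\le2h$ gives $\|X\|^2\le2a$. Finally, $-\operatorname{sym}(\bar F^\top X)=I-\operatorname{sym}(\bar F^\top F)$ is positive semidefinite with trace $a$, so its norm is at most $a$.

**Part (ii).** Fix $p$, write $\mathcal D=\mathcal D_p(F)$, and suppose $e_m\le1$. A common rotation of $K,Q$ preserves $W$ and $\mathcal D$, so assume $\bar F=F^\star$. The fixed polyhedron

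$$\mathcal Y=\{Y\in\mathbb E:\operatorname{sym}(F^{\star\top}Y)=0,\ \ \phi_j(F^\star)+\langle\nabla\phi_j(F^\star),Y\rangle\ge\gamma\text{ for all }j\}$$

contains $0$ by (MM). By part (i), $X=F-F^\star$ violates its equations by at most $Ce_m$. The same holds for its inequalities, because

$$\phi_j(F^\star)+\langle\nabla\phi_j(F^\star),X\rangle=\phi_j(F)-\phi_j(X)\ge\gamma-e_m-C\|X\|^2.$$

Lemma E.1 therefore gives $Y\in\mathcal Y$ with

$$\|X-Y\|\le Ce_m,\qquad\text{while}\qquad\|X\|\le C\sqrt{e_m}.\tag{A.2}$$

Take a polar decomposition $\nabla\phi_p(F)=SP$, with $S^\top S=I$ and $P=|\nabla\phi_p(F)|$. It exists at every rank, $P$ is block diagonal, and $\|P\|_{\rm op}\le C$. Since $\mathcal D=\operatorname{tr}P-\langle SP,F\rangle$, expanding the square gives

$$2\mathcal D=\|(S-F)P^{1/2}\|^2+\langle P,I-F^\top F\rangle.\tag{A.3}$$

Both terms are nonnegative. With $P$ held fixed, define on $\mathbb E$ the quadratic Lagrangian

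$$\mathcal L(G)=\phi_p(G)+\tfrac12\langle P,I-G^\top G\rangle,\qquad\nabla\mathcal L(G)=\nabla\phi_p(G)-GP.$$

Its gradient is $C$-Lipschitz and equals $(S-F)P$ at $F$. Hence (A.2) and (A.3) give

$$\mathcal L(F)\le\phi_p(F)+\mathcal D,\qquad\|\nabla\mathcal L(F)\|\le C\sqrt{\mathcal D},\qquad\|\nabla\mathcal L(F^\star)\|\le C(\sqrt{\mathcal D}+\sqrt{e_m}).\tag{A.4}$$

The trapezoid rule is exact for the gradient of a quadratic, so

$$2\mathcal L(F)=\big[2\mathcal L(F^\star)+\langle\nabla\mathcal L(F^\star),Y\rangle\big]+\langle\nabla\mathcal L(F^\star),X-Y\rangle+\langle\nabla\mathcal L(F),X\rangle.$$

Since $F^{\star\top}F^\star=I$ and $\langle P,F^{\star\top}Y\rangle=0$, the bracket equals $2\phi_p(F^\star)+\langle\nabla\phi_p(F^\star),Y\rangle$. This is at least $2\gamma$, because both $0$ and $Y$ lie in $\mathcal Y$. Bounding the other terms by (A.2) and (A.4), and then using Young's inequality, gives

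$$\delta_p\le\mathcal D+C\sqrt{\mathcal De_m}+Ce_m^{3/2}\le(1+C^2)\mathcal D+\big(\tfrac14+C\sqrt{e_m}\big)e_m.$$

Take $\bar c=(1+C^2)^{-1}$, and choose $\bar e\le1$ with $C\sqrt{\bar e}\le1/4$.

**Part (iii).** Let $\iota=\sum_{j\notin\mathcal S}p_j$. In the decomposition

$$\Phi(p)=\mathcal D_p(F^\star)+2\big(\phi_p(F^\star)-\gamma\big),$$

the first term is nonnegative, and the second is at least $c\iota$ by (SC). At $Z=\Delta^\star/\gamma$ we have $\eta_Z(F^\star)=\mu/\gamma>0$. By continuity and Lemma 4.1, the first term is therefore at least $c(\Psi(p)-\phi_p(F^\star))$ for $p$ near $p^\star$. For such $p$,

$$\Psi(p)-\gamma+\iota\le C\Phi(p).$$

Define $q\in\mathcal P_{\mathcal S}$ by $q_j=p_j+\iota p_j^\star$ on $\mathcal S$, so that $\|p-q\|_1=2\iota$. On $\mathcal P_{\mathcal S}$, both $H$ and $\Psi-\gamma$ attain their minimum, zero, at the relative interior point $p^\star$. Taylor's formula and (ND) give $H(q)\le C\|q-p^\star\|^2\le C(\Psi(q)-\gamma)$ nearby. Both functions are Lipschitz near $p^\star$, so

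$$H(p)\le H(q)+C\iota\le C(\Psi(p)-\gamma+\iota)\le C\Phi(p)$$

on some neighborhood $\|p-p^\star\|_1\le r_1$. Where $\|p-p^\star\|_1=r_1$, Pinsker's inequality gives $\Phi(p)\ge cr_1^2$. Since $\Phi$ is convex and $\Phi(p^\star)=0$, this bound persists at all greater distances. □

## B PROOF OF THEOREM 4.3: MARGIN CONVERGENCE

*Proof of Lemma 4.2.* The sum defining $\Theta$ lies between $e^{-C_\pi}$ and $1$ times $\exp(-\min_jm_j(W)/\varepsilon)$. This gives the bounds on $\mathcal V$. By (3.4),

$$(W/\varepsilon)'=J/\varepsilon,\qquad J=S_KQ^\top+KS_Q^\top\in2\mathcal C_h,\qquad\langle J,\Delta(p)\rangle=\|\nabla\phi_p(F)\|_*.\tag{B.1}$$

Consequently,

$$\varepsilon\Theta'=\varepsilon\sum_jp_j(\log\pi_j)'-\langle J,\Delta(p)\rangle\le B_\pi\varepsilon-\|\nabla\phi_p(F)\|_*.\tag{B.2}$$

Using $\|\nabla\phi_p\|_*=\mathcal D_p+2\gamma-2\delta_p$, we obtain

$$\mathcal V'=-2(\mathcal V-\gamma)+\varepsilon\Theta'\le-\mathcal D_p-2(\mathcal V-\delta_p)+B_\pi\varepsilon.$$

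Finally, $B_\pi\varepsilon\le\mathcal V-e_m\le\mathcal V-\delta_p$. □

*Proof of Theorem 4.3.* The trajectory is global because $\Psi\ge\gamma>0$. By homogeneity, $\mathcal D_p\ge\kappa(\eta)(\Psi(p)-\phi_p)\ge\kappa(\eta)\delta_p$. Since $\kappa\le1$, Lemma 4.2 gives $\mathcal V'\le-\kappa(\eta)\mathcal V$. Integration proves the first bound in (a). The second uses $\kappa(\eta)\ge\eta_+^2$, which follows from Lemma 4.1 and $\eta\le1$.

Contractions of rank at most $h$ form a compact subset of $\mathcal C_h$. This gives (b) and the convergence of $W$ in (c). The limit has operator norm one, since otherwise rescaling it would improve on $\gamma$. Hence $\widetilde W/\|\widetilde W\|_{\rm op}=W/\|W\|_{\rm op}$ has the same limit. □

## C PROOF OF THEOREM 5.3: PRODUCT CONVERGENCE

**The weights are regular near the target.** Decrease $\bar e$ so that $\bar e\le\gamma/2$. When $e_m\le\bar e$, all margins are at least $\gamma/2$. By (B.1),

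$$0<y_j\le e^{-\gamma/(2\varepsilon)},\qquad|y_j'|=\varepsilon^{-1}y_j|\langle J,\Delta_j\rangle|\le C.\tag{C.1}$$

By (TC) and (3.3), every $\rho_j$ is positive at $y=0$. Choose $\bar\varepsilon$ so that they remain positive on the cube $[0,e^{-\gamma/(2\bar\varepsilon)}]^M$, and set $\pi_j=\rho_j/\sum_k\rho_k$. Each $\log\pi_j$ is bounded and Lipschitz on this cube. The attention flow thus has regular Gibbs weights, with fixed $C_\pi,B_\pi$, while $e_m\le\bar e$ and $\varepsilon\le\bar\varepsilon$.

**The corrected soft minimum contracts.** Lemma 5.2(i) gives $e_m\le C\|W-W^\star\|\le C\sqrt{r_\star}$. Choose $r_0$ and $\varepsilon_*\le\bar\varepsilon$ so that the initial conditions imply $e_m(t_0)+(C_\pi+B_\pi)\varepsilon_*\le\bar e/2$. As long as $e_m\le\bar e$, Lemmas 4.2 and 5.2(ii) give

$$\mathcal V'\le-\bar c(\delta_p-e_m/2)-\bar c(\mathcal V-\delta_p)=-\bar c(\mathcal V-e_m/2)\le-\bar c\,\mathcal V/2.$$

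Therefore

$$r_\star\le e_m\le\mathcal V\le\tfrac12\bar e\,\exp\big(-\bar c(t-t_0)/2\big).\tag{C.2}$$

In particular, $e_m$ never reaches $\bar e$. Throughout this region $-\nabla L$ is a positive multiple of $\Delta(p)\ne0$, so the trajectory cannot end in finite time. Thus (C.2) holds for all $t\ge t_0$, which proves (a). Lemma 5.2(i) and $\|W^\star\|_{\rm op}=1$ give (b). Equations (3.2) and (C.1) give (c). □

## D PROOF OF THEOREM 5.4: JOINT CONVERGENCE

**The entropy obeys a scalar inequality.** Write $H(t)=H(p(t))$. By (4.1),

$$H=D_{\rm KL}(p^\star\|\pi)+\langle W,\Delta^\star\rangle/\varepsilon+\Theta.$$

The first term is at most $C_\pi$, and $\langle W,\Delta^\star\rangle\le\gamma$. Hence $\varepsilon H\le\mathcal V$. Now differentiate, using (B.1), (B.2), and the bound $\langle J,\Delta^\star\rangle\le2\gamma$ from (3.1):

$$\varepsilon H'\le2B_\pi\varepsilon+2\gamma-\|\nabla\phi_p(F)\|_*\le2B_\pi\varepsilon+C\operatorname{dist}(F,\mathcal O^\star)-\Phi(p).$$

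The last step holds because $\|\nabla\phi_p(\cdot)\|_*$ is constant on $\mathcal O^\star$ and Lipschitz uniformly in $p$. Since $B_\pi\varepsilon\le\mathcal V\le1$, parts (i) and (iii) of Lemma 5.2 give fixed $C_1,c_1>0$ with

$$\varepsilon H'\le C_1\sqrt{\mathcal V}-c_1\min\{H,1\}.\tag{D.1}$$

**One unit of time suffices.** Fix $T\ge t_0$, and put $v=\sqrt{\mathcal V(T)}\le1$ and $\theta=(C_1+1)v/c_1$. We claim that

$$\min\{H(T+1),1\}\le\theta.\tag{D.2}$$

Suppose instead that $\theta<1$ and $H(T+1)>\theta$. Both $\mathcal V$ and $\varepsilon$ are nonincreasing, so (D.1) gives $H'\le-v/\varepsilon(T)$ at almost every $t\ge T$ where $H>\theta$. Thus $H$ cannot cross the level $\theta$ upward after time $T$, and it must exceed $\theta$ on all of $[T,T+1]$. Integrating and using $\varepsilon H\le\mathcal V$ gives

$$H(T+1)\le H(T)-\frac v{\varepsilon(T)}\le\frac{v^2-v}{\varepsilon(T)}\le0,$$

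a contradiction.

Pinsker's inequality and $\|p-p^\star\|_1\le2$ turn (D.2) into

$$\|p(t)-p^\star\|_1^2\le4\min\{H(t),1\}\le C\sqrt{\mathcal V(t-1)}\qquad(t\ge t_0+1).$$

The right side decays exponentially by (C.2). On $[t_0,t_0+1]$, the bound $\|p-p^\star\|_1\le2$ suffices after enlarging $C$. Adding Theorem 5.3(b) completes the proof. □

## E AUXILIARY LEMMA

**Lemma E.1** (Hoffman, 1952). *Let $\mathcal Y=\{y:\langle a_i,y\rangle\le b_i,\ i\in[n]\}$ be a nonempty polyhedron in a Euclidean space. There is $C$ such that, for every $x$,*

$$\operatorname{dist}(x,\mathcal Y)\le C\max_i(\langle a_i,x\rangle-b_i)_+.$$

*Equations are included by writing each as two inequalities.*

*Proof.* Let $y$ be the projection of $x\notin\mathcal Y$ onto $\mathcal Y$. Then $x-y=\sum_{i\in I}\lambda_ia_i$, where $\lambda_i\ge0$ and the constraints in $I$ are tight at $y$. By Carathéodory's theorem for cones, these $a_i$ may be taken linearly independent. There are finitely many such sets $I$, so $\sum_i\lambda_i\le C\|x-y\|$ with one constant $C$. Hence

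$$\|x-y\|^2=\sum_{i\in I}\lambda_i(\langle a_i,x\rangle-b_i)\le C\|x-y\|\max_i(\langle a_i,x\rangle-b_i)_+.\qquad\square$$
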